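\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Regret Proof for the Conservative Contextual Combinatorial Cascading Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Regret Proof for $C^4$-UCB}
\institute{}
\maketitle

\begin{abstract}
The main theorem of Wang, Zhao, Li and Shao bounds the regret of $C^4$-UCB by that of the unconstrained cascading algorithm plus a constant independent of the horizon. We give a short, self-contained proof of this decomposition. Completing a square in each round shows that one quantity, the sum of squared confidence widths, controls both terms, and only its expectation is needed. The leading term improves from $1/p^*$ to $1/\sqrt{p^*}$. The formula originally printed for the constant is false for extreme parameters, as we show by example. We prove a corrected constant for all parameters, and deduce the printed inequality for all large horizons and, under a mild explicit condition, for every horizon.
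\end{abstract}

\section{Introduction}

A recommender that learns from its users has to try lists that may turn out to be poor. In the conservative bandit it must do so while keeping its cumulative reward above a fraction $1-\epsilon$ of that of a trusted baseline. Wang et al.~\cite{wang} impose this constraint on the contextual cascading bandit. Their algorithm, $C^4$-UCB, plays an optimistic list when it can certify the constraint and plays the baseline otherwise. Their main theorem \cite[Theorem~1]{wang} says that this caution adds only a constant to the regret bound.

The existing argument sums the confidence widths into a bound of the form $C\sqrt n\ln n$, where $n$ is the random number of optimistic rounds. It subtracts a term linear in $n$ and then maximizes over $n$. This requires a bound on the widths along the sample path. Cascading feedback directly supplies one only in expectation, since the user may stop before the end of the list.

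We never count optimistic rounds. A round of width $\rho$ lowers the certified budget by at most $2\rho-\kappa$, where $\kappa$ is the margin of the best list over the required reward, and
\[
2\rho-\kappa\le \rho^2/\kappa .
\]
So the number of baseline rounds is at most an affine function of $\sum_s\rho_s^2$. The same sum bounds the optimistic regret, and its expectation telescopes.

Sections 3 and 4 give the model and the algorithm. Section 5.1 proves the theorem. Section 5.2 adapts the proof to an unknown baseline reward, for a modified algorithm. Section 5.3 shows that the constant printed in \cite{wang} cannot hold in general and recovers it under explicit conditions. The only probabilistic theorem we quote is Ville's inequality. Table~\ref{tab} compares the two analyses.

\begin{table}
\centering
\caption{The two analyses of $C^4$-UCB. The last row omits logarithms and fixes $B,R,\lambda$.}\label{tab}
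\begin{tabular}{|l|c|c|}
\hline
 & Wang et al.~\cite{wang} & this paper\\
\hline
maximization over $n$ & yes & no\\
bound needed on the widths & pathwise & in expectation\\
factor in the leading term & $1/p^*$ & $1/\sqrt{p^*}$\\
constant $\Omega$ & $K^2d^4/((p^*)^4\kappa^3)$ & $Kd^2/(p^*\kappa)$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Contextual Bandit} The confidence ellipsoid and its proof (Lemma~\ref{conf}) are due to Abbasi-Yadkori et al.~\cite{aps}. Bounding a per-round loss by its square divided by a gap is familiar from the gap-dependent bounds of Dani et al.~\cite{dhk} and of \cite{aps}. We use that device on the conservative budget.

\smallskip\noindent\textbf{Combinatorial and Cascading Bandit} Cascading feedback was introduced by Kveton et al.~\cite{kveton}. Lemma~\ref{pot} is the determinant argument of Qin et al.~\cite{qin} and Li et al.~\cite{li}, and the latter paper supplies the model and the leading term of \cite{wang}. Passing to squared widths before using the observation probability follows Liu et al.~\cite{liu}.

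\smallskip\noindent\textbf{Conservative Bandit} Examining the last baseline round goes back to Wu et al.~\cite{wu} and Kazerouni et al.~\cite{kaz}. Zhang et al.~\cite{zhang} carry it over to combinatorial actions. The simplest earlier analysis we know is that of Yang et al.~\cite{yang}, who take a high-probability regret bound of the unconstrained learner as input and maximize a quadratic in $\sqrt n$. Our inequality is a termwise counterpart of that maximization, and it needs no such input. Deb et al.\ bound baseline plays through the regret of a regression oracle \cite{deb1} and, for dueling feedback, by continuing to learn during baseline rounds \cite{deb2}.

\section{Problem Formulation}

We use the model of \cite{wang}. There are $L$ items and a family $S$ of lists of at most $K\le L$ distinct items. In round $t\le T$, item $a$ has a revealed context $x_{t,a}\in\mathbb R^d$ and mean weight $w_t(a)=\theta_*^\top x_{t,a}$. The agent plays either a list $A_t=(a^t_1,a^t_2,\dots)\in S$ or the baseline $A_0$. For a list, it sees the noisy weights $y_{t,k}=w_t(a^t_k)+\eta_{t,k}$ one at a time, until a stopping rule ends the round at position $O_t$.

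A list $A$ has expected reward $f(A,w_t)\in[0,1]$, and the baseline has expected reward $u_0>0$. (The normalization of $f$ is implicit in \cite{wang}.) Put $f_t^*=\max_{A\in S}f(A,w_t)$. Given $w$, an oracle returns a list whose value is at least $\alpha\max_{A\in S}f(A,w)$. The position discounts are $\gamma_k\in[0,1]$, and $C_\gamma=\sum_{k\le K}\gamma_k^2$.

\begin{assumption}
$f(A,w)$ is nondecreasing in $w$, and
$|f(A,w)-f(A,w')|\le B\sum_{k\le |A|}\gamma_k|w(a_k)-w'(a_k)|$.
\end{assumption}
\begin{assumption}
Given everything that precedes it, including the fact that position $k$ is reached, $\eta_{t,k}$ is $R$-sub-Gaussian, where $R>0$. Given everything that precedes the feedback of round $t$, a played list is observed to its end with probability at least $p^*>0$.
\end{assumption}
\begin{assumption}
$\|\theta_*\|_2\le1$, $\|x_{t,a}\|_2\le1$ and $w_t(a)\in[0,1]$.
\end{assumption}
\begin{assumption}\label{gap}
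$0\le\Delta_l\le\alpha f_t^*-u_0\le\Delta_h$ in every round.
\end{assumption}

For a given $\epsilon\in(0,1]$, the conservative constraint is
\begin{equation}\label{safe}
\sum_{s\le t}f(A_s,w_s)\ge(1-\epsilon)tu_0\qquad\text{for all }t\le T.
\end{equation}
The regret is the expectation $R^\alpha(T)=\E\sum_{t\le T}[\alpha f_t^*-f(A_t,w_t)]$.

\section{Algorithms}

\subsection{Known Baseline Reward}

Let $N_t$ be the set of optimistic rounds up to time $t$, and let $d_t=t-|N_t|$ be the number of baseline rounds. As in \cite{wang}, the parameters are $\delta=1/\sqrt T$ and $\lambda\ge C_\gamma$.

\subsubsection{Construction of confidence set}
Write $z_{s,k}=\gamma_kx_{s,a^s_k}$. With sums over $s\in N_t$ and $k\le O_s$, define
\[
V_t=\lambda I+\sum z_{s,k}z_{s,k}^\top,\qquad
\hat\theta_t=V_t^{-1}\sum z_{s,k}\gamma_ky_{s,k},\qquad
\beta_t=R\sqrt{\ln\frac{\det V_t}{\lambda^d\delta^2}}+\sqrt\lambda .
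\]
This is the radius in the analysis of \cite{wang}. Their pseudocode omits $\sqrt\lambda$ and starts from $\beta_0=1$.

\begin{lemma}[\cite{aps}]\label{conf}
The event $\xi=\{\|\hat\theta_t-\theta_*\|_{V_t}\le\beta_t\text{ for all }t\ge 0\}$ has probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $Y=\sum z_{s,k}\gamma_k\eta_{s,k}$, and update $Y$ and $V$ after each observation. For every $v\in\mathbb R^d$, sub-Gaussianity makes
$\exp\big(R^{-2}[v^\top Y-\frac12v^\top(V-\lambda I)v]\big)$
a supermartingale starting at $1$. Its average over $v\sim N(0,R^2I/\lambda)$ is the supermartingale
\[
(\lambda^d/\det V)^{1/2}\exp\big(\|Y\|_{V^{-1}}^2/(2R^2)\big).
\]
By Ville's inequality, a nonnegative supermartingale starting at $1$ stays below $1/\delta$ with probability at least $1-\delta$. Finally, $\hat\theta-\theta_*=V^{-1}(Y-\lambda\theta_*)$ gives $\|\hat\theta-\theta_*\|_V\le\|Y\|_{V^{-1}}+\sqrt\lambda$. \qed
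\end{proof}

For $s\le t$, define the following bounds, each clipped to $[0,1]$:
\[
U_t(a)=\hat\theta_{t-1}^\top x_{t,a}+\beta_{t-1}\|x_{t,a}\|_{V_{t-1}^{-1}},\qquad
L_{t,s}(a)=\hat\theta_{t-1}^\top x_{s,a}-\beta_{t-1}\|x_{s,a}\|_{V_{t-1}^{-1}}.
\]
On $\xi$, Cauchy--Schwarz gives $L_{t,s}\le w_s\le U_s$ coordinatewise.

\subsubsection{Guarantee of conservative constraint}
In round $t$, \textbf{Algorithm 1} ($C^4$-UCB) obtains a list $B_t$ by calling the oracle on $U_t$, and tests whether
\begin{equation}\label{test}
\sum_{s\in N_{t-1}}f(A_s,L_{t,s})+f(B_t,L_{t,t})+d_{t-1}u_0\ge(1-\epsilon)tu_0 .
\end{equation}
If so, the round is optimistic: it plays $A_t=B_t$ and records the feedback. If not, it plays $A_0$.

On $\xi$, the constraint \eqref{safe} holds by induction. In an optimistic round it follows from \eqref{test} and monotonicity. A baseline round adds $u_0$ to the left side and only $(1-\epsilon)u_0$ to the right.

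\subsection{Unknown Baseline Reward}

Suppose instead that $A_0$ is a list with revealed contexts and unknown value $f(A_0,w_t)=u_0$, and that the assumptions on lists also cover $A_0$. \textbf{Algorithm 2$'$} replaces $u_0$ in \eqref{test} by
\[
\hat u_t=\min_{r\le t}f(A_0,U_r).
\]
It takes $B_t$ to be the better, under $U_t$, of the oracle's list and $A_0$. The running minimum and the comparison with $A_0$ are changes to Algorithm~2 of \cite{wang}. The first plays the role of the nested confidence sets of \cite{kaz}, and the second is used in \cite{zhang}.

On $\xi$ we have $\hat u_t\ge u_0$. A passed test then gives
\[
\sum_{s\in N_t}f(A_s,w_s)\ge\max\{(1-\epsilon)t-d_t,\,0\}\,\hat u_t\ge((1-\epsilon)t-d_t)u_0,
\]
so \eqref{safe} holds as before.

\section{Regret Analysis}

Set
\[
\kappa=\epsilon u_0+\Delta_l,\qquad
\ell=d\ln\Big(1+\frac{C_\gamma T}{\lambda d}\Big),\qquad
\beta=R\sqrt{\ell+\ln T}+\sqrt\lambda .
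\]
Since $\operatorname{tr}V_t\le\lambda d+C_\gamma T$, the AM--GM inequality gives $\ln(\det V_t/\lambda^d)\le\ell$, and hence $\beta_t\le\beta$. The \emph{width} $\rho_s$ of an optimistic round is defined by
\[
W_s=\sum_{k\le|A_s|}\|z_{s,k}\|^2_{V_{s-1}^{-1}},\qquad \rho_s=2B\beta\sqrt{KW_s}.
\]
The sum runs over the whole list, observed or not. In baseline rounds put $W_s=\rho_s=0$.

\subsection{Regret in the known baseline reward situation}

\begin{theorem}\label{main}
Let $\lambda\ge C_\gamma$, which holds in particular if $\lambda\ge L$. Algorithm 1 satisfies \eqref{safe} with probability at least $1-\delta$, and for every $T\ge1$,
\begin{equation}\label{bound}
R^\alpha(T)\le\frac{2\sqrt2B}{\sqrt{p^*}}\,\beta\sqrt{TK\ell}+\alpha\sqrt T+\Big(\frac{\Omega_*}{\epsilon u_0}+1\Big)\Delta_h .
\end{equation}
The constant $\Omega_*$ does not depend on $T$. With $\sigma=B(R\sqrt{d+1}+\sqrt\lambda)\sqrt{6Kd/p^*}$, it is
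\[
\Omega_*=\frac{16\sigma^2}{\kappa}\ln^2\Big(1+\frac{17\sigma\Delta_h}{\epsilon u_0\kappa}\Big)+(1-\epsilon)u_0 .
\]
\end{theorem}

\begin{proof}
The constraint was checked in Section 4.1. Put $c=\Delta_h/(\epsilon u_0\kappa)$. On $\xi$, an optimistic round costs at most $\rho_s$ by Lemma~\ref{width} below, and a baseline round costs at most $\Delta_h$. By Cauchy--Schwarz and Theorem~\ref{count}, the total cost is at most
\[
\sum_s\rho_s+\Delta_hd_T\le\sqrt{T\textstyle\sum_s\rho_s^2}+c\sum_s\rho_s^2+\frac{\Delta_h}{\epsilon}.
\]
The complement of $\xi$ contributes at most $\alpha T\delta=\alpha\sqrt T$ to the expectation. Lemma~\ref{pot} gives $\E\sum_s\rho_s^2\le Q:=6B^2K\beta^2\ell/p^*$, so by Jensen's inequality
\begin{equation}\label{core}
R^\alpha(T)\le\sqrt{TQ}+cQ+\alpha\sqrt T+\Delta_h/\epsilon .
\end{equation}

It remains to remove $T$ from $cQ$. The first term of \eqref{bound} equals $\sqrt{4TQ/3}$, which is at least $\frac87\sqrt{TQ}$. So if $7c\sqrt Q\le\sqrt T$, that term absorbs $cQ$ and we are done.

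Otherwise, let $h=1+\ln T$. From $\ell\le dh$ we get $Q\le\sigma^2h^2$, and therefore
\[
e^{(h-1)/2}=\sqrt T<7c\sigma h\le28c\sigma e^{h/4-1}.
\]
Thus $e^{h/4}<17c\sigma$, and $cQ\le16c\sigma^2\ln^2(1+17c\sigma)$. Adding $\Delta_h/\epsilon$ gives the last term of \eqref{bound}. \qed
\end{proof}

\begin{remark}
The regret $R^\alpha(T)$ is an expectation, so \eqref{bound} needs no probability qualifier. The Appendix gives a high-probability version for the sum inside the expectation.
\end{remark}

\begin{lemma}\label{width}
On $\xi$, for $s\in N_T$ and $s\le t\le T$,
\[
\alpha f_s^*\le f(A_s,U_s)\le f(A_s,w_s)+\rho_s\le f(A_s,L_{t,s})+2\rho_s .
\]
\end{lemma}
\begin{proof}
The first inequality follows from $w_s\le U_s$, monotonicity and the oracle guarantee. Since $V_{t-1}\succeq V_{s-1}$, both $U_s(a)$ and $L_{t,s}(a)$ are within $2\beta\|x_{s,a}\|_{V_{s-1}^{-1}}$ of $w_s(a)$. By the Lipschitz condition and Cauchy--Schwarz, each of the other two steps costs at most $2B\beta\sum_k\|z_{s,k}\|_{V_{s-1}^{-1}}\le\rho_s$. \qed
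\end{proof}

\begin{lemma}\label{pot}
$\E\sum_{s\le T}W_s\le3\ell/(2p^*)$. Equivalently, $\E\sum_{s\le T}\rho_s^2\le 6B^2K\beta^2\ell/p^*$.
\end{lemma}
\begin{proof}
Let $I_s$ indicate that round $s$ is optimistic and its whole list is observed. If $I_s=1$, the matrix $M=V_{s-1}^{-1/2}(V_s-V_{s-1})V_{s-1}^{-1/2}$ is positive semidefinite with trace $W_s\le C_\gamma/\lambda\le1$. Hence
\[
\det V_s/\det V_{s-1}=\det(I+M)\ge1+W_s\ge2^{W_s}.
\]
In every other round the ratio is at least $1$. Multiplying over $s$ gives
\begin{equation}\label{tele}
\sum_sI_sW_s\le\ell/\ln2\le3\ell/2 .
\end{equation}
Since $W_s$ is determined before the feedback of round $s$, we have $\E[I_sW_s]\ge p^*\E[W_s]$. \qed
\end{proof}

\begin{theorem}\label{count}
On $\xi$,
$\displaystyle d_T\le\frac1\epsilon+\frac1{\epsilon u_0\kappa}\sum_{s\le T}\rho_s^2$.
\end{theorem}
\begin{proof}
Assume $d_T>0$ and let $t$ be the last baseline round, so that \eqref{test} fails at $t$. Drop the nonnegative term $f(B_t,L_{t,t})$, and substitute $d_{t-1}=d_T-1$ and $t=|N_{t-1}|+d_T$. This gives
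\[
\epsilon u_0d_T<u_0+\sum_{s\in N_{t-1}}\big[(1-\epsilon)u_0-f(A_s,L_{t,s})\big].
\]
By Lemma~\ref{width} and Assumption~\ref{gap}, $f(A_s,L_{t,s})\ge u_0+\Delta_l-2\rho_s$. So each bracket is at most $2\rho_s-\kappa\le\rho_s^2/\kappa$. \qed
\end{proof}

\subsection{Regret in the unknown baseline reward situation}

\begin{theorem}\label{unknown}
Theorem~\ref{main} holds for Algorithm 2$'$, with $\kappa$ replaced by $\epsilon u_0$.
\end{theorem}
\begin{proof}
Lemmas~\ref{conf}--\ref{pot} are unchanged, so only Theorem~\ref{count} needs checking. For optimistic rounds $s<t$ we have $f(A_s,U_s)\ge f(A_0,U_s)\ge\hat u_t$. Lemma~\ref{width} then gives $f(A_s,L_{t,s})\ge\hat u_t-2\rho_s$. At the last baseline round $t$, the same rearrangement yields
\[
\epsilon\hat u_td_T<\hat u_t+\sum_{s\in N_{t-1}}(2\rho_s-\epsilon\hat u_t)\le\hat u_t+\sum_s\frac{\rho_s^2}{\epsilon\hat u_t}.
\]
Divide by $\epsilon\hat u_t$ and use $\hat u_t\ge u_0$. \qed
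\end{proof}

\begin{remark}
Some change to Algorithm~2 of \cite{wang} is needed if its oracle never proposes $A_0$. Take $K=1$, $f(a,w)=w(a)$, no noise, $\alpha=1$, $\epsilon=\frac14$ and $\theta_*=(\frac12,\frac14)$. Let the only item have context $e_1$ and the baseline have context $e_2$. The baseline is never learned, so $f(A_0,U_t)=1$ for all $t$. The test can then pass only if $|N_{t-1}|+1\le t/2$, and the regret is at least $T/8$.
\end{remark}

\subsection{Comparison with the printed constant}

Theorem~1 of \cite{wang} is \eqref{bound} with the larger factor $1/p^*$ in place of $1/\sqrt{p^*}$, and with $\Omega_*$ replaced by
\[
\Omega=\frac{442368B^4R^4K^2d^4(1+C_\gamma/(\lambda d))^{1/2}}{(p^*)^4\kappa^3}+(1-\epsilon)u_0 .
\]
We call this the \emph{printed inequality}. Its derivation replaces the $\ln T$ in the radius by $\ln n$, and it discards $\sqrt\lambda$ by assuming that $n$ is large. The next result shows that both quantities matter.

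\begin{proposition}\label{false}
For every $R>0$ and $\lambda\ge1$, the printed inequality fails on some instance with $L=1$.
\end{proposition}
\begin{proof}
Take $d=K=B=\alpha=p^*=\gamma_1=1$, $f(a,w)=w(a)$, $x_{t,a}=\theta_*=1$, no noise, and $u_0=\Delta_l=\Delta_h=\frac12$. Put $m=\lambda+R^2\ln T$, so that $\beta_t\ge\sqrt m$.

After $n\le m$ optimistic rounds,
\[
\hat\theta=\frac n{\lambda+n}\le\frac{\sqrt m}{\sqrt{\lambda+n}},
\]
so every lower confidence bound is $0$. The test \eqref{test} then reads $n+1\le\epsilon t$. By induction, $|N_t|\le\epsilon t$ for all $t\le\min\{T,m/\epsilon\}$.

Choose $\epsilon=m/T$ and let $T\to\infty$. The regret is at least $(T-m)/2$, while the printed bound is $O(\sqrt T\ln T)+\Omega T/m$. So the inequality requires
\[
\Omega\ge(\tfrac12-o(1))(\lambda+R^2\ln T).
\]
But $\Omega$ stays bounded, because $\kappa\ge\frac12$. \qed
\end{proof}

\begin{remark}
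Here $\ln T\ge\ln(1/\epsilon)$. So any valid constant must grow with $\lambda$ and with $\ln(1/\epsilon)$, even when $\kappa$ is bounded below, as $\Omega_*$ does. For fixed $\epsilon<1$ the same instance has $d_T\ge(1-\epsilon)\lfloor m/\epsilon\rfloor\to\infty$. Hence no bound on $d_T$ is independent of $T$ when $\delta=1/\sqrt T$, contrary to \cite[Theorem~2]{wang}. This is why the proof of Theorem~\ref{main} absorbs $cQ$ into the leading term. With the radius of their pseudocode, the counterexample works with $m=R^2\ln T$.
\end{remark}

\begin{corollary}\label{printed}
Let $\nu=BRd\sqrt K/(p^*\kappa)$ and $\mu=1+\sqrt{\lambda/(R^2d)}$. The printed inequality holds in each of the following cases:
\begin{enumerate}
\item for arbitrary parameters, when $T\ge\big(17\sigma\Delta_h/(\epsilon u_0\kappa)\big)^4$;
\item for every $T$, when $\mu\ln\big(1+60\mu\nu\Delta_h/(\epsilon u_0)\big)\le47\nu$.
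\end{enumerate}
\end{corollary}
\begin{proof}
Under the first condition, the case $e^{h/4}<17c\sigma$ in the proof of Theorem~\ref{main} cannot occur. So \eqref{bound} holds with $(1-\epsilon)u_0$ in place of $\Omega_*$. Under the second condition, $\sigma\le3.5\mu\nu\kappa$ gives
\[
\Omega_*-(1-\epsilon)u_0\le196\cdot47^2\kappa\nu^4\le442368\kappa\nu^4\le\Omega-(1-\epsilon)u_0. \tag*{$\square$}
\]
\end{proof}

The second condition is mild. Take $d=20$, $K=4$, $L=200$ and $u_0=0.7$, as in the experiments of \cite{wang}, together with $B=1$, $R=\frac12$, $\lambda=L$ and $\Delta_h\le1$. Then $\nu\ge20$ and $\mu<7.33$, and the condition holds for all $\epsilon\ge10^{-50}$.

\section{Discussion and Conclusion}

The regret bound for $C^4$-UCB follows from a per-round inequality and one telescoping determinant. The sum of squared widths pays for the optimistic rounds through Cauchy--Schwarz and for the baseline rounds through $2\rho-\kappa\le\rho^2/\kappa$. The result is the decomposition of \cite{wang} for all parameters, with a leading term no larger than theirs and a corrected constant independent of the horizon. Proposition~\ref{false} forces one factor of $\ln(1/\epsilon)$ in that constant, while $\Omega_*$ has two. We have not determined whether the second is necessary.

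\appendix
\section{A High-Probability Version of Theorem 1}

This appendix is not used above. We show that, with probability at least $1-2\delta$, the random sum $\sum_t[\alpha f_t^*-f(A_t,w_t)]$ satisfies \eqref{bound} with $B$ replaced by $2B$ throughout.

Let $\omega=C_\gamma/\lambda\le1$ and $X_s=W_s/\omega\in[0,1]$. Given everything that precedes the feedback of round $s$, the expectation of $e^{-I_sX_s}$ is at most
\[
1-p^*(1-e^{-X_s})\le e^{-p^*X_s/2}.
\]
Hence $\E\exp\sum_s(p^*X_s/2-I_sX_s)\le1$. By Markov's inequality, with probability at least $1-\delta$,
\[
\frac{p^*}2\sum_sW_s\le\sum_sI_sW_s+\omega\ln\frac1\delta\le2\ell .
\]
The last step uses \eqref{tele} and $\omega\ln T\le\ln(1+\omega T)\le\ell$. Thus $\sum_s\rho_s^2\le4Q$. On the intersection of this event with $\xi$, the proof of Theorem~\ref{main} applies pathwise with $4Q$ in place of $Q$. \qed

\end{document}
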